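# A square-root law for the stability of vector combinatorial problems regularized by bounds on trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear 0-1 programming problem with $k\ge2$ criteria, $n$ variables, an arbitrary feasible set and coefficients in $[-1,1]$. Two different uniform bounds on trade-offs are given. A regularization must return all solutions that are efficient under the tighter bound, and only solutions that are efficient under the looser one. We measure its stability radius with a tolerance $\delta n$ in the criteria values, and ask what radius a randomized regularization can guarantee for every problem. Let $k$, the two bounds and a confidence level in $[1/2,1)$ be fixed, and let $\delta$ be small. For all sufficiently large $n$ the best radius has the exact order $\delta^{(k+1)/2}$. For all $n$ exceeding a constant times $\log^2(1/\delta)$ it equals $\delta/\sqrt{\min\{n,\delta^{1-k}\}}$ up to powers of $\log(1/\delta)$. A single linear transformation of the criteria between the two bounds cannot guarantee more than order $\delta^k$. No claim of computational efficiency is made.

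**Keywords:** multiple objective optimization, combinatorial optimization, bounds on trade-offs, stability radius, regularization, correlated sampling

## 1 Introduction

A problem is well-posed in the sense of Hadamard only if its solution depends continuously on the data. Vector optimization problems fail this requirement more seriously than scalar ones. In a scalar problem a small error may change the optimal solution, but it hardly changes the optimal value. In a vector problem an arbitrarily small error may create an efficient solution whose criteria values are far from those of all previously efficient solutions.

In discrete optimization such effects are measured by the stability radius (see Sotskov, Leontiev and Gordeev [19] for scalar problems and Emelichev et al. [4] for vector ones). Podkopaev [16] gave a formula for this radius when trade-offs are bounded by a linear transformation of the criteria. Extending a technique of Emelichev and Yanushkevich [5], he also observed that a suitable transformation regularizes the problem, that is, makes its radius positive. The resulting radius depends on the data and can be arbitrarily small.

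The quantitative guarantees known to us rest on assumptions about the data. Bednarczuk [2] proves Hölder continuity of efficient points under a growth condition on the outcome set. For scalar 0-1 problems with random coefficients, Beier and Vöcking [3] bound the gap between the two best solutions, and Friedlander [6] obtains sharp bounds on the stability radius.

In this paper we ask how much stability bounds on trade-offs can provide for *every* problem. The decision maker gives two uniform bounds, described by numbers $0<a<b\le1$. The solutions that are efficient under only one of them may be kept or dropped by any rule. Coefficients lie in $[-1,1]$, and differences of at most $\delta n$ in the criteria values are ignored. The rule may be drawn at random and may fail with probability $p$. The perturbation is chosen by an adversary who knows the draw. We show that the best radius that can be guaranteed is

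$$\frac{p\,(b-a)\,\delta}{\sqrt{\min\{n,\ \delta^{1-k}\}}}$$

up to logarithmic factors, and up to a constant factor when $n$ is large. The constants depend on $k$ and $\lceil b/a\rceil$. The upper bound assumes that $p\le1/2$, that $\delta$ is small, and that $n$ exceeds a squared logarithm.

For large $n$ the exponent of $\delta$ is thus $(k+1)/2$, whereas no single transformation between the two bounds does better than the exponent $k$. Our rule chooses between the two bounds separately in different regions of the criterion space, and correlates these choices. Its guarantee in terms of $n$ is also polynomial in $k$.

The proofs borrow several ideas. Correlated sampling is taken from Kleinberg and Tardos [11] and Holenstein [7]. That it saves a square root when many numbers are rounded together was shown by Kindler, O'Donnell, Rao and Wigderson [10]; see Hopkins et al. [8] for the connection with replicable statistics. Those results concern one fixed or random perturbation, while a stability radius concerns all perturbations at once. We obtain the simultaneous statement, for nonlinear and adaptively chosen functions, with the help of the smoothing of Lasry and Lions [12]. The halving procedure in Section 4 adapts the median mechanism of Roth and Roughgarden [18]. Section 5 uses trigonometric features in the spirit of Rahimi and Recht [17], and a volume argument that is standard for padded partitions of normed spaces (see Naor [13]).

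## 2 The problem statement

Consider the problem

$$Cx\to\max_{x\in X},\tag{1}$$

where $\emptyset\ne X\subseteq\{0,1\}^n$, $C\in\mathbf R^{k\times n}$ and $k\ge2$. We call $Cx/n$ the *outcome* of $x$. The norm $\|\cdot\|_\infty$ of a vector or matrix is its largest absolute entry. The vectors $e_i$ form the standard basis, and $\mathbf 1=(1,\dots,1)^T$.

Following [15, 16], bounds on trade-offs are expressed by a matrix $\mathrm B\in\mathbf R^{k\times k}$. A solution $x'$ *B-dominates* $x$ if $\mathrm BCx'\ge\mathrm BCx$ and $\mathrm BCx'\ne\mathrm BCx$. The set of undominated solutions is denoted by $P_{\mathrm B}(C)$. Since $X$ is finite, every other solution is dominated by a member of $P_{\mathrm B}(C)$.

Let $E$ be the identity matrix. For $0<a\le1$ put

$$\mathrm B(a)=aE+\frac{1-a}{k}\mathbf 1\mathbf 1^T,\qquad P_a(C)=P_{\mathrm B(a)}(C).$$

Up to a positive factor, $\mathrm B(a)$ is the matrix of [16] in which all trade-off bounds equal $(1+(k-1)a)/(1-a)$. The set $P_1(C)$ is the Pareto set.

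For $z\in\mathbf R^k$ let $\bar z$ be the mean of its coordinates, and define

$$\nu(z)=\bar z-\min_iz_i,\qquad \operatorname{osc}(z)=\max_iz_i-\min_iz_i,\qquad m_a(z)=\min_i(\mathrm B(a)z)_i=\bar z-a\,\nu(z).$$

Then $\operatorname{osc}(z)\le k\,\nu(z)$, and $m_a$ is 1-Lipschitz for $\|\cdot\|_\infty$. A solution $x'$ dominates $x$ with respect to $\mathrm B(a)$ exactly when $Cx'\ne Cx$ and $m_a(C(x'-x))\ge0$. Hence $P_a(C)\subseteq P_b(C)$ for $a\le b$.

From now on we fix $0<a<b\le1$.

**Definition 1** *A selection rule for $X$ is a measurable map $S$ which assigns to each $C\in\mathbf R^{k\times n}$ a set satisfying*
$$P_a(C)\subseteq S(C)\subseteq P_b(C).$$
*A randomized rule depends, jointly measurably, on $C$ and on a random parameter whose distribution does not depend on $C$.*

Thus a rule always returns Pareto optimal solutions of the problem given to it, and never omits a solution that is efficient under the tighter bound. Probability spaces are taken to be complete, so that the events considered below are measurable.

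## 3 The stability radius

Let $\mathcal D(\varepsilon)=\{D\in\mathbf R^{k\times n}:\|D\|_\infty<\varepsilon\}$. For nonempty $X',X''\subseteq X$ put

$$e_C(X',X'')=\max_{x'\in X'}\ \min_{x''\in X''}\ \frac1n\|C(x'-x'')\|_\infty.$$

**Definition 2** *The stability radius of a rule $S$ at $C$ with tolerance $\delta$ is*
$$\rho_\delta(S,C)=\sup\{\varepsilon\ge0:\ e_C(S(C+D),S(C))\le\delta\ \text{ for all }D\in\mathcal D(\varepsilon)\}.$$

Within this radius, every solution selected from the perturbed data has a true outcome within $\delta$ of an outcome selected from the true data. For $S=P_{\mathrm B}$ and $\delta=0$ we recover the radius $\rho_{\mathrm B}(C)$ of [16].

**Definition 3** *The guaranteed radius $\rho^*(n,\delta,p)$ is the supremum of the numbers $\varepsilon$ with the following property. For every $X\subseteq\{0,1\}^n$ there is a randomized rule $S$ such that*
$$\Pr\{\rho_\delta(S,C)<\varepsilon\}\le p\quad\text{for each }C\text{ with }\|C\|_\infty\le1.$$

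For $0<\delta\le1$ denote

$$\gamma=(b-a)\delta,\qquad \ell=\ln(2k/\gamma).$$

**Theorem 1** *There is an absolute constant $A$ such that the following holds. Let $0<\delta\le1$, $0<p<1$ and*
$$\varepsilon=\frac{p\,\gamma}{\min\left\{192\,k^{3/2}(49k/\delta)^{(k-1)/2},\ \ A\,k^{7/2}\ell^2\sqrt n\right\}}.$$
*For every $X$ there is a randomized rule $S$ such that, for each $C$ with $\|C\|_\infty\le1$, with probability at least $1-p$ the inequalities*
$$e_C(S(C+D),S(C))\le\delta,\qquad e_C(S(C),S(C+D))\le\delta$$
*hold simultaneously for all $D$ with $\frac1{kn}\sum_{i,j}d_{ij}^2\le\varepsilon^2$. In particular, $\rho^*(n,\delta,p)\ge\varepsilon$.*

The rule therefore neither gains nor loses outcomes, up to the tolerance, and the errors need only be small in the mean square. The converse holds already for the weaker requirement of Definition 2.

**Theorem 2** *There is a constant $A'\ge1$, depending only on $k$ and $\lceil b/a\rceil$, such that for $0<\delta\le1/A'$, $n\ge A'\ell^2$ and $0<p\le1/2$,*
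$$\rho^*(n,\delta,p)\le\frac{A'\,p\,\gamma}{\sqrt{\min\{\delta^{1-k},\ n/\ell^2\}}}.$$

**Corollary 1** *Under the assumptions of Theorem 2, the two bounds differ by a factor $O(\ell^3)$. If moreover $n\ge\ell^2\delta^{1-k}$, then*
$$\rho^*(n,\delta,p)=\Theta\!\left(p\,(b-a)\,\delta^{(k+1)/2}\right).$$
*The implied constants depend only on $k$ and $\lceil b/a\rceil$.*

For comparison, consider regularization by one linear transformation. Write $\mathcal K(\mathrm B)=\{z:\mathrm Bz\ge0\}$.

**Proposition 1** *The constant $A'$ can be chosen so that, for $0<\delta\le1/A'$ and $n\ge A'\ell^2$, there are $X$ and $C$ with $\|C\|_\infty\le1$ such that*
$$\rho_\delta(P_{\mathrm B},C)\le A'(b-a)\,\delta^k$$
*for every matrix $\mathrm B$ with $\mathcal K(\mathrm B(b))\subseteq\mathcal K(\mathrm B)\subseteq\mathcal K(\mathrm B(a))$.*

Theorem 1 is proved in Section 4. Theorem 2 and Proposition 1 are proved in Section 5.

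## 4 The regularizing rule

### 4.1 Stable answers to threshold questions

Let $V$ be a finite-dimensional Euclidean space with norm $|\cdot|$, and fix a *margin* $w>0$. A *question* is a 1-Lipschitz function $f:V\to\mathbf R$. At a point $C$, the answer 1 is *admissible* if $f(C)>0$, and the answer 0 is admissible if $f(C)<w$.

A *questionnaire* of length $T$ assigns a question to every binary word of length less than $T$. A word $s\in\{0,1\}^T$ is admissible at $C$ if each $s_i$ is an admissible answer to the question assigned to $s_1\dots s_{i-1}$.

**Lemma 1** *Put $\Lambda=2/w^2$. For every question $f$ there is a differentiable function $\psi:V\to[0,1]$, equal to 0 where $f\le0$ and to 1 where $f\ge w$, such that for all $C,D\in V$*
$$|\psi(C+D)-\psi(C)-\langle\nabla\psi(C),D\rangle|\le\Lambda|D|^2,\qquad|\nabla\psi(C)|^2\le4\Lambda\psi(C).\tag{2}$$
*The function $1-\psi$ also satisfies (2).*

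**Proof.** We apply the construction of [12] to the indicator $I$ of the set $\{f>0\}$:

$$\phi(z)=\inf_y\Big(I(y)+\frac\Lambda2|z-y|^2\Big),\qquad\psi(C)=\sup_z\big(\phi(z)-\Lambda|C-z|^2\big).$$

Taking $z=C$ gives $\psi\ge\phi\ge0$, and taking $y=C$ gives $\psi\le I$. If $f(C)\ge w$, then every zero of $I$ is at distance at least $w$ from $C$. Hence $\phi(C)\ge1$ and $\psi(C)=1$.

The function $\psi(C)+\Lambda|C|^2$ is a supremum of affine functions, so it is convex. Likewise $\phi(z)-\frac\Lambda2|z|^2$ is concave. In the identity

$$\psi(C)-\Lambda|C|^2=\sup_z\Big(\phi(z)-\frac\Lambda2|z|^2-\frac\Lambda2|z-2C|^2\Big)$$

the expression under the supremum is jointly concave in $(C,z)$, so the left side is concave. Therefore at each $C$ there are vectors $v,v'$ such that, for all $D$,

$$\langle v,D\rangle-\Lambda|D|^2\le\psi(C+D)-\psi(C)\le\langle v',D\rangle+\Lambda|D|^2.$$

Letting $D\to0$ gives $v=v'$, which proves the first inequality in (2). The second follows from $\psi(C+D)\ge0$ with $D=-\nabla\psi(C)/(2\Lambda)$. The same argument applies to $1-\psi$. □

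The next lemma is the source of the square root. Its bound does not involve the dimension of $V$.

**Lemma 2** *For every questionnaire of length $T$ there is a random map $\sigma:V\to\{0,1\}^T$ such that $\sigma(C)$ is always admissible at $C$ and, for all $C\in V$ and $\varepsilon>0$,*
$$\Pr\{\sigma(C+D)=\sigma(C)\text{ for all }|D|\le\varepsilon\}\ge1-\frac{16\,\varepsilon\sqrt T}{w}.$$

**Proof.** For $s\in\{0,1\}^T$ and $i\le T$, take the function $\psi$ of Lemma 1 for the question assigned to $s_1\dots s_{i-1}$. Put $\psi_{s,i}=\psi$ if $s_i=1$, and $\psi_{s,i}=1-\psi$ if $s_i=0$. The numbers

$$\pi_s(C)=\prod_{i=1}^T\psi_{s,i}(C)$$

form a probability distribution supported on words admissible at $C$. Draw independent standard exponential variables $\eta_s$. Let $\sigma(C)$ be the word maximizing $\pi_s(C)/\eta_s$, with ties broken lexicographically. This word is admissible.

Fix $C$ and $\varepsilon$. Let $l_s$ and $u_s$ be the minimum and the maximum of $\pi_s$ on the ball of radius $\varepsilon$ about $C$. The map $\sigma$ equals $s$ on the whole ball if $l_s/\eta_s>u_{s'}/\eta_{s'}$ for all $s'\ne s$. These events are disjoint, and their probabilities are $l_s/(l_s+\sum_{s'\ne s}u_{s'})$. So the probability in the lemma is at least

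$$\sum_sl_s\Big/\sum_su_s.\tag{3}$$

Put $\kappa=\Lambda\varepsilon^2$ and $\lambda=\sqrt{8T\kappa}=4\varepsilon\sqrt T/w$. We may assume $\lambda\le1/4$, since otherwise there is nothing to prove. Define the following functions of the word $s$:

$$q_i=\psi_{s,i}(C)+4\kappa,\qquad Z_i=\frac{\varepsilon\,\nabla\psi_{s,i}(C)}{q_i},\qquad W=\sum_{i=1}^TZ_i.$$

By (2) and the inequality $q_i^2\ge16\kappa\,\psi_{s,i}(C)$,

$$|Z_i|^2\le\frac{4\kappa\,\psi_{s,i}(C)}{q_i^2}\le\min\Big\{\frac14,\ \frac{4\kappa}{q_i}\Big\}.$$

Let $\mathbf E$ denote expectation when $s$ has probability $(1+8\kappa)^{-T}\prod_iq_i$. Let $\mathbf E_i$ be the conditional expectation given $s_1,\dots,s_{i-1}$. The two possible values of $q_i$ add up to $1+8\kappa$, and the two possible gradients are opposite. Hence

$$\mathbf E_iZ_i=0,\qquad\mathbf E_i(\kappa/q_i)\le2\kappa,\qquad\mathbf E_i|Z_i|^2\le8\kappa.\tag{4}$$

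In particular, $\mathbf E|W|\le(\mathbf E|W|^2)^{1/2}\le\lambda$.

We bound the exponential moment of $|W|$ by the method of Pinelis [14]. The Hessian of the smooth function $F(y)=\cosh|y|$ has eigenvalues $\cosh|y|$ and $\sinh|y|/|y|$, both at most $F(y)$. For $|Z|\le1/2$, Taylor's formula therefore gives

$$F(y+Z)\le F(y)+\langle\nabla F(y),Z\rangle+|Z|^2F(y).$$

By (4), $\mathbf E\cosh|W|\le(1+8\kappa)^T\le e^{\lambda^2}\le1+2\lambda^2$. Since $e^t\le t+2\cosh t-1$, we get

$$\mathbf Ee^{|W|}\le1+\lambda+4\lambda^2\le1+2\lambda.\tag{5}$$

Now let $|D|\le\varepsilon$ and $z_i=\langle Z_i,D\rangle/\varepsilon$. Then $|z_i|\le1/2$ and $|\sum_iz_i|\le|W|$. By (2),

$$q_i(1+z_i)-5\kappa\le\psi_{s,i}(C+D)\le q_i(1+z_i).$$

The right inequality gives $u_s\le e^{|W|}\prod_iq_i$. The left one, with $1+z_i\ge\max\{1/2,\ e^{z_i-z_i^2}\}$, gives

$$\psi_{s,i}(C+D)\ge q_i\,e^{z_i-z_i^2}\max\{0,\ 1-10\kappa/q_i\}.$$

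Multiplying over $i$ and using $z_i^2\le4\kappa/q_i$, we obtain

$$l_s\ge\Big(1-|W|-14\sum_i\frac{\kappa}{q_i}\Big)\prod_iq_i.$$

By (4) and (5), the ratio (3) is at least

$$\frac{1-\lambda-28T\kappa}{1+2\lambda}\ge\frac{1-2\lambda}{1+2\lambda}\ge1-4\lambda.\qquad\square$$

### 4.2 Choosing the bound region by region

We now take $V=\mathbf R^{k\times n}$ with the norm $|D|=(\frac1n\sum_{i,j}d_{ij}^2)^{1/2}$. Then $\|Dx/n\|_\infty\le|D|\le\sqrt k\,\|D\|_\infty$ for all $x\in\{0,1\}^n$. For $u\in\mathbf R^k$ define

$$G(u,C)=\max_{x\in X}m_a(Cx/n-u)-\max_{x\in X}m_b(Cx/n-u).$$

This function is nonnegative, continuous, and 2-Lipschitz in $C$. It does not change when a multiple of $\mathbf 1$ is added to $u$. It has two further properties.

(i) *If $x\in P_a(C)$, then $G(Cx/n,C)=0$.* Indeed, both maxima are then zero.

(ii) *For every $u$ there is $x\in P_b(C)$ with $(b-a)\,\nu(Cx/n-u)\le G(u,C)$.* Indeed, the second maximum is attained at some $x\in P_b(C)$, and we may substitute this $x$ in the first.

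Put

$$r=\frac{\delta}{6k},\qquad h=\frac{(b-a)r}{2}=\frac{\gamma}{12k}.$$

Divide $[-4,4]^{k-1}\times\{0\}$ into $N=\lceil8/r\rceil^{k-1}\le(49k/\delta)^{k-1}$ closed cubes $U_1,\dots,U_N$ of side at most $r$. The functions

$$f_g(C)=\frac12\min_{u\in U_g}G(u,C),\qquad g=1,\dots,N,$$

are 1-Lipschitz. Call a set $\Gamma\subseteq\{1,\dots,N\}$ *correct at $C$* if it contains every $g$ with $f_g(C)=0$, and $f_g(C)\le2h$ for every $g\in\Gamma$. For any $\Gamma$ define

$$S_\Gamma(C)=P_a(C)\cup\Big\{x\in P_b(C):\ \nu(Cx/n-u)\le2r\text{ for some }u\in\bigcup_{g\in\Gamma}U_g\Big\}.$$

This rule applies the looser bound near the regions listed in $\Gamma$, and the tighter bound elsewhere.

**Lemma 3** *Let $\|C\|_\infty\le1$ and $|C'-C|\le r$. If $\Gamma$ is correct at both $C$ and $C'$, then $e_C(S_\Gamma(C'),S_\Gamma(C))\le\delta$ and $e_C(S_\Gamma(C),S_\Gamma(C'))\le\delta$.*

**Proof.** Let $C^1,C^2$ be the matrices $C,C'$ in either order. Take $x^1\in S_\Gamma(C^1)$ and put $y^1=C^1x^1/n\in[-2,2]^k$. There are $g\in\Gamma$ and $u^1\in U_g$ with $\nu(y^1-u^1)\le2r$. For $x^1\notin P_a(C^1)$ this holds by definition. For $x^1\in P_a(C^1)$, take $u^1=y^1-y^1_k\mathbf 1$ and use (i) and the correctness of $\Gamma$.

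Since $f_g(C^2)\le2h$, property (ii) provides $u^2\in U_g$ and $x^2\in P_b(C^2)$ such that $y^2=C^2x^2/n$ satisfies $\nu(y^2-u^2)\le2r$. Thus $x^2\in S_\Gamma(C^2)$ and

$$\operatorname{osc}(y^2-y^1)\le\operatorname{osc}(y^2-u^2)+\operatorname{osc}(u^2-u^1)+\operatorname{osc}(y^1-u^1)\le(4k+2)r.$$

Both vectors $z^j=C^j(x^2-x^1)/n$, $j=1,2$, are within $r$ of $y^2-y^1$ in the norm $\|\cdot\|_\infty$. As $x^j$ is Pareto optimal for $C^j$, the vector $z^1$ has a nonpositive coordinate and $z^2$ has a nonnegative one. So the least coordinate of $y^2-y^1$ is at most $r$, and the greatest is at least $-r$. It follows that $\|y^2-y^1\|_\infty\le(4k+3)r$ and $\|z^j\|_\infty\le(4k+4)r\le\delta$. One of the $z^j$ is $C(x^2-x^1)/n$. □

**Proof of Theorem 1.** We describe two questionnaires. In each, a word $s$ determines a set $\Gamma(s)$ with the following property:

(∗) If $|C'-C|\le h/4$ for some $C$ with $\|C\|_\infty\le1$, and $s$ is admissible at $C'$, then $\Gamma(s)$ is correct at $C'$.

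*The first questionnaire* asks $f_1,\dots,f_N$ with margin $w=h$, and puts $\Gamma(s)=\{g:s_g=0\}$. Property (∗) is immediate. Here $T=N$, so

$$\frac{16\sqrt{kT}}{w}\le\frac{192\,k^{3/2}(49k/\delta)^{(k-1)/2}}{\gamma}.\tag{6}$$

*The second questionnaire* has margin $w=h/(2d+2)$, where $d=\lceil\log_22N\rceil$. Take a grid $\mathcal C$ of $\lceil4\sqrt k/h\rceil^{kn}$ matrices such that every $C$ with $\|C\|_\infty\le1$ is within distance $h/4$ of $\mathcal C$. Initially all members of $\mathcal C$ are candidates. We proceed in rounds, and state what the answers imply when they are admissible at $C'$.

At the start of a round, let $\mu_g$ be a median of $f_g$ over the current candidates. Let $\Phi$ be the list of the $2N$ functions $\pm(f_g-\mu_g)$. Ask the question

$$\max_{\varphi\in\Phi}\varphi-h/2-dw.$$

The answer 0 implies $|f_g(C')-\mu_g|<h$ for all $g$. In this case we stop and put $\Gamma(s)=\{g:\mu_g<h\}$, which is correct at $C'$.

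The answer 1 implies that, with $j=d$,

$$|\Phi|\le2^j,\qquad\max_{\varphi\in\Phi}\varphi(C')>h/2+jw.\tag{7}$$

While $|\Phi|\ge2$, split $\Phi$ into nonempty parts $\Phi',\Phi''$ of size at most $2^{j-1}$, and ask $\max_{\varphi\in\Phi'}\varphi-h/2-(j-1)w$. Keep $\Phi'$ after the answer 1, and $\Phi''$ after the answer 0. In both cases (7) holds with $j-1$ in place of $j$.

We arrive at one function $\varphi$ with $\varphi(C')>h/2$. The round ends by discarding all candidates at which $\varphi\le0$. By the choice of the medians, at least half of the candidates are discarded.

If $C'$ is as in (∗), some member of $\mathcal C$ lies within $h/2$ of $C'$, and this member is never discarded. So the procedure stops after at most

$$T=(d+1)(1+\lfloor\log_2|\mathcal C|\rfloor)$$

questions. On branches that exhaust the candidates we stop with $\Gamma(s)=\emptyset$. Short branches are extended to length $T$ by the question $f\equiv0$. This proves (∗). Since $d=O(k\ell)$ and $\log|\mathcal C|=O(kn\ell)$, there is an absolute constant $A$ with

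$$\frac{16\sqrt{kT}}{w}\le\frac{A\,k^{7/2}\ell^2\sqrt n}{\gamma}.\tag{8}$$

Choose the questionnaire for which the right side of (6) or (8) is smaller. Take $\sigma$ from Lemma 2 and define

$$S(C)=S_{\Gamma(\sigma(C))}(C).$$

This is a randomized selection rule. The perturbations in the theorem are those with $|D|\le\sqrt k\,\varepsilon$, and the choice of $\varepsilon$ gives $16\sqrt{kT}\,\varepsilon/w\le p$. In particular, $\sqrt k\,\varepsilon\le h/16$. By Lemma 2, with probability at least $1-p$ the map $\sigma$ is constant on the ball of radius $\sqrt k\,\varepsilon$ about $C$. By (∗), the corresponding set $\Gamma$ is then correct on the whole ball, and Lemma 3 applies. □

## 5 The upper bounds

We construct a problem in which any rule must decide approximately the signs of $N$ independent parameters. The difficulty is to encode these parameters by bounded coefficients and few variables. In this section $|\cdot|$ is the standard Euclidean norm of $\mathbf R^N$, and $\operatorname{avg}$ is the arithmetic mean.

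### 5.1 Encoding the parameters

We use two classical results.

- *Kashin's theorem* ([9]; see [1, Lecture 4]). There is an absolute constant $c\in(0,1)$ such that, for every $N$, some orthogonal matrix $U$ satisfies $\|y\|_1+\|Uy\|_1\ge2c\sqrt N\,|y|$ for all $y\in\mathbf R^N$.
- *Vaaler's theorem* [20]. The intersection of a cube $[-1,1]^M$ with an $N$-dimensional linear subspace has $N$-dimensional volume at least $2^N$.

**Lemma 4** *There is an absolute constant $c_0>0$ with the following property. If $N$ is a power of two, then there are $J=O(N\ln8N)$ vectors $\xi_j\in\mathbf R^N$, numbers $w_{gj}\in[-4,4]$, and a convex body $K=-K\subseteq[-1,1]^N$ such that:*

*(a) $\operatorname{avg}_jw_{gj}\xi_j=e_g$ for $g=1,\dots,N$, and $\operatorname{avg}_j(\xi_j\cdot v)^2\le|v|^2$ for all $v$;*

*(b) $\operatorname{avg}_j(1-\cos(\xi_j\cdot v))\ge c_0\min\{|v|^2,1\}$ for $v\in[-1,1]^N$;*

*(c) $\operatorname{vol}K\ge(8/5)^N$, and $|\xi_j\cdot v|\le2\sqrt N$ for all $v\in K$ and all $j$.*

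**Proof.** Let $H$ be a Hadamard matrix of order $N$. Let $\omega_1,\dots,\omega_{2N}$ be the rows of $H$ followed by those of $UH$. Then

$$|\omega_i|=\sqrt N,\qquad\operatorname{avg}_i(\omega_i\cdot v)^2=|v|^2,\qquad\operatorname{avg}_i|\omega_i\cdot v|\ge c|v|.$$

By the Paley–Zygmund inequality, at least a fraction $c^2/4$ of the indices satisfy $|\omega_i\cdot v|\ge c|v|/2$. Therefore

$$\operatorname{avg}_i\min\{(\omega_i\cdot v)^2,1\}\ge\frac{c^4}{16}\min\{|v|^2,1\}.\tag{9}$$

Let $q=\lceil32\ln8N\rceil$ and $\mu_1=\dots=\mu_q=1$. We claim that there are $\mu_{q+1},\dots,\mu_{2q}\in[0,1]$ such that

$$\operatorname{avg}_{l\le2q}(1-\cos\mu_ly)\ge\frac1{12}\min\{y^2,1\}\qquad\text{for }|y|\le N.\tag{10}$$

For $|y|\le\pi$ the first $q$ terms suffice, as $1-\cos y\ge2y^2/\pi^2$. Choose the other $\mu_l$ independently and uniformly. For $y\ge\pi$ the expectation of $\cos\mu_ly$ is at most $1/\pi$. By Hoeffding's inequality, the mean of these $q$ cosines exceeds $1/\pi+1/4$ with probability at most $e^{-q/32}\le1/(8N)$.

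Apply this at the points $\pi,\pi+\frac14,\dots$ of $[\pi,N]$, of which there are at most $4N$. The mean is 1-Lipschitz in $y$, so for some choice it is at most $1/\pi+1/2<5/6$ throughout $[\pi,N]$. This proves (10).

Take $j=(i,l)$ and $\xi_j=\mu_l\omega_i$. Put $w_{gj}=4H_{ig}$ if $i\le N$ and $l\le q$, and $w_{gj}=0$ otherwise. Then (a) follows from $H^TH=NE$ and $\mu_l\le1$. Since $|\omega_i\cdot v|\le N$ on $[-1,1]^N$, property (b) follows from (9) and (10).

Finally, let $M$ be the $3N\times N$ matrix with rows $e_g$ and $\omega_i/(2\sqrt N)$, and let $K=\{v:\|Mv\|_\infty\le1\}$. We have $M^TM=\frac32E$, and $MK$ is a central section of $[-1,1]^{3N}$. Vaaler's theorem gives $\operatorname{vol}K\ge2^N(2/3)^{N/2}\ge(8/5)^N$, which proves (c). □

**Lemma 5** *Let $v_1(t),\dots,v_m(t)\in[-1,1]^k$ depend on a parameter $t$, and let $R=\lfloor n/(4m)\rfloor\ge1$. There are matrices $C(t)\in[-1,1]^{k\times n}$ such that*
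$$\|C(t)-C(t')\|_\infty=\max_j\|v_j(t)-v_j(t')\|_\infty,$$
*and for any numbers $\alpha_j$ with $|\alpha_j|\le1/(8m)$, some $x\in\{0,1\}^n$ satisfies*
$$\Big\|C(t)x/n-\sum_j\alpha_jv_j(t)\Big\|_\infty\le2^{-R}\quad\text{for all }t.$$

**Proof.** For each $j$ and each sign, take $R$ columns equal to $\pm v_j(t)$, and the $R$ columns $\pm2^{-i}v_j(t)$, $i=1,\dots,R$. Let the remaining columns be zero. Since $|n\alpha_j|\le R$, some subset of the multipliers of $v_j(t)$ has a sum within $2^{-R}$ of $n\alpha_j$. Select these columns. The error in the outcome is at most $m2^{-R}/n\le2^{-R}$. □

In this situation we say that $x$ *represents* the function $\sum_j\alpha_jv_j(t)$.

### 5.2 The configuration of outcomes

Put $\chi=\lceil b/a\rceil$. In the rest of this section, constants depend only on $k$ and $\chi$. Let $L$ be a power of two such that

$$15k^2\chi L\delta\le\frac1{16(k+2)}.\tag{11}$$

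Put $N=L^{k-1}$ and identify $\{1,\dots,N\}$ with $\{0,\dots,L-1\}^{k-1}$. For each index $g$ define an *anchor* and its *satellites of height* $\tau\in\mathbf R$:

$$y_g=15k\chi\delta\sum_{i<k}g_i(e_i-e_k),\qquad y_g(\tau)=y_g-2\delta(e_1-e_2)+(\tau-(a+b)\delta)\mathbf 1.$$

By (11), the vectors $y_g$ and $y_g(0)$ have norm $\|\cdot\|_\infty$ at most $1/(16(k+2))$.

**Lemma 6** *(a) $m_a(y_g-y_g(\tau))=\gamma-\tau$ and $m_b(y_g-y_g(\tau))=-\gamma-\tau$.*

*(b) Let $g'\ne g$ and $\tau\ge-\gamma$. If $y=y_{g'}$, or $y=y_{g'}(\tau')$ with $\tau'\le10\gamma$, then $m_a(y-y_g(\tau))\le-\gamma$.*

*(c) In the norm $\|\cdot\|_\infty$, a satellite is at distance at least $2\delta$ from every anchor and from every satellite of another anchor.*

**Proof.** The vector $y_g-y_g(\tau)$ has mean $(a+b)\delta-\tau$, and its value of $\nu$ is $2\delta$. This gives (a).

If $y$ is an anchor or a satellite with index $g'\ne g$, then

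$$\operatorname{osc}(y-y_g(\tau))\ge(15k\chi-4)\delta\ge13k\chi\delta,$$

and so $a\,\nu(y-y_g(\tau))\ge13b\delta$. In (b), the mean of $y-y_g(\tau)$ is at most $10\gamma+2b\delta\le12b\delta$. Hence $m_a(y-y_g(\tau))\le-b\delta\le-\gamma$.

All the differences in (c) have oscillation at least $4\delta$, which proves (c). □

### 5.3 Proofs of the bounds

**Proof of Theorem 2.** Let $L$ be the largest power of two satisfying (11) and $L^{k-1}\le c_1n/\ell^2$, where $c_1>0$ is a small constant specified below. If $A'$ is large enough, then $L$ exists, $N\ge8$, and

$$N=\Theta(\min\{\delta^{1-k},\ n/\ell^2\}).\tag{12}$$

Take the objects of Lemma 4 and put

$$\theta=\frac1{16(k+2)(4+5/c_0)},\qquad s=\frac{10\gamma}{\theta},\qquad Q=[-s,s]^N.$$

For large $A'$ we have $s\le1/2$. For $u,t\in Q$, writing $v=t-u$, define

$$h_{g,u}(t)=u_g+\operatorname{avg}_jw_{gj}\sin(\xi_j\cdot v)-\frac5{c_0}\operatorname{avg}_j\big(1-\cos(\xi_j\cdot v)\big).$$

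By Lemma 4(a) and $|\sin y-y|\le y^2$, the middle term differs from $v_g$ by at most $4|v|^2$. It also differs from $v_g$ by at most 5. Lemma 4(b) now yields

$$h_{g,u}(t)\le t_g\quad\text{for all }u\in Q,\qquad h_{g,t}(t)=t_g.\tag{13}$$

*The problem.* Apply Lemma 5 to the following $m=(k+2)J$ vectors: $\cos(\xi_j\cdot t)\mathbf 1$ and $\sin(\xi_j\cdot t)\mathbf 1$ for all $j$, and $J$ copies of each of $e_1,\dots,e_k$. We have $m=O(N\ell)$, so $c_1$ can be chosen to ensure $2^{-R}\le\gamma/4$.

By the addition formulas, $h_{g,u}$ is a linear combination of $1$, $\cos(\xi_j\cdot t)$ and $\sin(\xi_j\cdot t)$. In absolute value, its constant term is at most $4+5/c_0$, and its other coefficients are at most $(4+5/c_0)/J$. By (11) and the choice of $\theta$, each of the functions

$$t\mapsto y_g,\qquad t\mapsto y_g(\theta h_{g,u}(t))\quad(u\in Q)$$

is therefore represented by a Boolean vector with error at most $\gamma/4$. Let $X$ be the set of these vectors, and call those of the second kind *$g$-satellites*. By Lemma 6(c), under any $C(t)$ the outcome of a $g$-satellite is at distance greater than $\delta$ from the outcomes of all anchors and of all $g'$-satellites with $g'\ne g$.

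*Forced decisions.* Fix a deterministic rule $S$ for $X$. For $t\in Q$, let $\Gamma(t)$ be the set of those $g$ for which $S(C(t))$ contains a $g$-satellite. By (13), all heights are at most $\theta s=10\gamma$. The representation errors change the quantities in Lemma 6(a),(b) by at most $\gamma/2$.

Suppose $t_g\ge s/5$. Then the $g$-satellite with $u=t$ has height at least $2\gamma$. By Lemma 6(a),(b), only a $g$-satellite can $\mathrm B(a)$-dominate it. So $P_a(C(t))$ contains a $g$-satellite, and $g\in\Gamma(t)$.

Suppose $t_g\le-s/5$. Then all $g$-satellites have height at most $-2\gamma$ and are $\mathrm B(b)$-dominated by their anchor. So $g\notin\Gamma(t)$.

Consequently, each set $\{t\in Q:\Gamma(t)=\Gamma\}$ lies in a cube of side $6s/5$.

*The volume estimate.* Let $\varepsilon>0$, and call $t\in Q$ *stable* if $\rho_\delta(S,C(t))\ge\varepsilon$. Let $I_\Gamma$ be the set of stable $t$ with $\Gamma(t)=\Gamma$. Put $\eta=\varepsilon/(5s\sqrt N)$.

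If $t,t'\in Q$ and $t-t'\in2\eta sK$, then Lemmas 4(c) and 5 give

$$\|C(t)-C(t')\|_\infty\le4\eta s\sqrt N<\varepsilon.$$

When $t$ is stable, the separation of outcomes then implies $\Gamma(t')\subseteq\Gamma(t)$. When both points are stable, it implies $\Gamma(t')=\Gamma(t)$. Hence the sets $I_\Gamma+\eta sK$ are pairwise disjoint. They all lie in $(1+\eta)Q$.

We have $(\operatorname{vol}I_\Gamma)^{1/N}\le6s/5$ and $(\operatorname{vol}\eta sK)^{1/N}\ge8\eta s/5$. The Brunn–Minkowski inequality, with inner volume where necessary, gives

$$\operatorname{vol}(I_\Gamma+\eta sK)\ge(1+4\eta/3)^N\operatorname{vol}I_\Gamma.$$

Summing over $\Gamma$, we find that the fraction of stable points in $Q$ is at most

$$\Big(\frac{1+\eta}{1+4\eta/3}\Big)^N\le\exp\Big(-\frac N7\min\{1,\eta\}\Big)=\exp\Big(-\frac17\min\Big\{N,\ \frac{\theta\varepsilon\sqrt N}{50\gamma}\Big\}\Big).\tag{14}$$

Take $\varepsilon=700p\gamma/(\theta\sqrt N)$. Then the right side of (14) equals $e^{-2p}<1-p$. For a randomized rule, average this estimate over its random parameter. By Fubini's theorem, some $t\in Q$ satisfies

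$$\Pr\{\rho_\delta(S,C(t))<\varepsilon\}>p.$$

Thus $\rho^*(n,\delta,p)\le\varepsilon$, and (12) completes the proof. □

The bound (14) is less than 1 for every $\varepsilon>0$. So, for this $X$, every deterministic rule has $\inf_{\|C\|_\infty\le1}\rho_\delta(S,C)=0$. Randomization cannot be removed from Theorem 1.

**Proof of Proposition 1.** Let $L$ be the largest power of two satisfying (11). For large $A'$ we have $N\ge9$ and $N=\Theta(\delta^{1-k})$. Put $\Delta=4\gamma/(N-1)\le\gamma/2$, and let $\tau_1,\dots,\tau_N$ be the points $-2\gamma,-2\gamma+\Delta,\dots,2\gamma$.

Apply Lemma 5 to the $m=k+1$ vectors $e_1,\dots,e_k,t\mathbf 1$, where $0\le t\le1$. For large $A'$ we have $2^{-R}\le\Delta/4$ and $24m\Delta\le1$. Let $X$ consist of representatives of the functions $y_g$ and $y_g(\tau_g+t/(8m))$, and let $C=C(0)$.

Let $\mathrm B$ be as in the statement. The cone $\mathcal K(\mathrm B)$ is closed, convex and pointed, and contains the nonnegative orthant. By Lemma 6(a), there is $\tau^*\in[-\gamma,\gamma]$, independent of $g$, such that $y_g-y_g(\tau)\in\mathcal K(\mathrm B)$ exactly when $\tau\le\tau^*$. Choose $g$ with $\tau^*-2\Delta\le\tau_g\le\tau^*-\Delta$.

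Differences of outcomes are represented with error at most $\Delta/2$ in each coordinate. Hence at $t=0$ the $g$-satellite is B-dominated by its anchor. At $t=24m\Delta$ its height is at least $\tau^*+\Delta$, so its anchor no longer dominates it. By Lemma 6(b), no other solution does. It has thus become B-efficient, while by Lemma 6(c) its outcome under $C$ is farther than $\delta$ from all other outcomes. Therefore

$$\rho_\delta(P_{\mathrm B},C)\le24m\Delta=O((b-a)\delta^k).\qquad\square$$

## 6 Conclusion

Theorems 1 and 2 make quantitative the relation between preference information and stability that was raised in [16]. Within the assumptions of Theorem 2, and up to logarithms, the guaranteed radius is proportional to the gap $b-a$ left by the decision maker, to the tolerance, and to the accepted risk. It is inversely proportional to the square root of the smaller of two quantities: the number of variables and the number $\delta^{1-k}$ of distinguishable regions of the frontier. With $b=1$ and $a$ close to 1, Theorem 1 regularizes the Pareto set at the cost of omitting only solutions that are dominated under a very large trade-off bound.

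Theorem 1 also applies to non-uniform bounds. Given a matrix $\mathrm B^0\ge0$ of the kind used in [16], scale its rows to have sum 1 and apply the theorem to $\mathrm B^0C$. Since $\|\mathrm B^0D\|_\infty\le\|D\|_\infty$, the same radius is guaranteed by a rule lying between $P_{\mathrm B(a)\mathrm B^0}(C)$ and $P_{\mathrm B(b)\mathrm B^0}(C)$. The tolerance is then measured in the criteria $\mathrm B^0Cx$.

Our rule compares exponentially many words, and we do not know whether the same radius can be attained efficiently. The exact logarithmic factors for $n<\ell^2\delta^{1-k}$ also remain open.
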